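# A SHORT CONVERGENCE PROOF FOR NETWORK FLOWS THAT SOLVE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

In this paper, we revisit the distributed flow of Liang and Zeng for linear complementarity problems. We keep their hypotheses: the matrix is positive definite but possibly nonsymmetric, the graph is connected and undirected, and the coupling gain makes the network matrix positive definite. We give an elementary proof that every trajectory converges to an equilibrium at which all agents hold the solution. The proof consists of two differential inequalities and uses neither the Kalman–Yakubovich–Popov lemma nor an invariance principle. Together with a simple error bound, the same inequalities give a global exponential rate. An example solved in closed form illustrates the argument.

Keywords: linear complementarity problem, multi-agent network, projected primal-dual flow, Lyapunov function, exponential convergence

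Classification: 90C33, 68W15

## 1. INTRODUCTION

Continuous-time flows over multi-agent networks are widely used for distributed optimization [16, 17] and for linear equations [14]. Many of them descend from the primal-dual dynamics of [1]. Liang and Zeng [11] designed such a flow for *linear complementarity problems* (LCPs) with positive definite matrices. Their main result [11, Theorem 3.4] is that the flow converges to an equilibrium when the graph is connected and undirected and the gain is large enough. Their argument passes through a transfer function, positive realness, a minimal realization and the Kalman–Yakubovich–Popov (KYP) lemma. They also state that the convergence is exponential [11, Theorem 3.6].

The simplest earlier approach that we know comes from projected saddle-point dynamics [3, 6, 7], and it adapts to nonsymmetric matrices. It starts from the fact that the distance to an equilibrium does not increase. Since the dissipation involves only the primal error, an invariance principle for discontinuous systems is then invoked. That principle rests on the existence and continuous dependence of trajectories, and it gives no rate. A strict Lyapunov function for related dynamics was found in [4, Theorem 5.1] by adding the squared velocity to the squared distance from the saddle set. This function is discontinuous, and its analysis partitions the state space by active constraints. Exponential rates have been obtained for other flows, including unconstrained [10], augmented [13] and exactly penalized [9] ones.

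In this paper, we replace these tools by one observation. Let $e$ be the primal error, and let $s$ be the slack vector that the current multipliers produce at the solution. The equilibria are given by $e=0$, $s\ge0$, and the sum $p=e+s$ satisfies

$$\dot p\ \ge\ -p+Be$$

componentwise, with a constant matrix $B$. The nonsmooth term drops out because of its sign. The usual dissipation inequality makes $e$ square integrable, so the negative part of $p$ is square integrable too, and convergence follows in a few lines. This proves the theorem of [11] under its original hypotheses, multipliers included. A short further step proves the exponential rate. The argument uses the orthant and positive definiteness, so it does not cover the more general convex settings of [6, 7].

Section 2 fixes the notation and the problem, and Section 3 contains the proofs. Section 4 works out an example, and Section 5 concludes.

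## 2. PRELIMINARIES AND PROBLEM FORMULATION

This section collects a few elementary facts and states the problem.

### 2.1. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $col\{\cdot\}$ for stacking, and $\operatorname{rge}$ for the range. Inequalities and maxima of vectors are componentwise. Put $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$. Both maps are nonexpansive. The function $\|u_-\|^2$ is continuously differentiable, and

$$\nabla\|u_-\|^2=-2u_-,\qquad u_-^Tu=-\|u_-\|^2. \tag{1}$$

The notation $0\le u\perp v\ge0$ means $u\ge0$, $v\ge0$ and $u^Tv=0$. Equivalently, $-v$ lies in the normal cone $\mathcal N_{\mathbb R^m_+}(u)$, which is empty for $u\notin\mathbb R^m_+$.

Consider a graph on $N$ nodes with adjacency matrix $[a_{ij}]$ and Laplacian $L$. Put $K=L\otimes I_n$ and $J=\mathbf 1_N^T\otimes I_n$. Thus $J$ adds the $N$ blocks of a vector, and $J^Tz=col\{z,\dots,z\}$. For an undirected graph, $L=L^T$ and $u^TLu=\frac12\sum_{i,j}a_{ij}(u_i-u_j)^2$. If the graph is also connected, it follows that

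$$\ker K=\operatorname{rge}J^T,\qquad \operatorname{rge}K=\ker J. \tag{2}$$

Let $\mu$ be the smallest positive eigenvalue of $L$, with $\mu=1$ if $N=1$. Then every $w\in\ker J$ can be written as $K\nu$ with $\|\nu\|\le\|w\|/\mu$.

### 2.2. Problem formulation

Agent $i$ knows $M_i\in\mathbb R^{n\times n}$ and $q_i\in\mathbb R^n$. With $M=\sum_iM_i$ and $q=\sum_iq_i$, the agents seek $z\in\mathbb R^n$ such that

$$0\le z\perp Mz+q\ge0. \tag{3}$$

We use the two assumptions of [11].

**Assumption 1.** $z^TMz>0$ whenever $z\ne0$.

**Assumption 2.** The agents communicate over a connected undirected graph.

No symmetry is required, and the individual $M_i$ may be indefinite.

Under Assumption 1, problem (3) has exactly one solution $z^*$, by a classical argument [5]. For any $\tau>0$, its solutions are the fixed points of $z\mapsto(z-\tau(Mz+q))_+$. This map is a contraction for small $\tau$, because then $\|I-\tau M\|<1$.

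## 3. MAIN RESULTS

We recall the flow, prove its convergence, and then treat its single-valued form.

### 3.1. Distributed algorithm

In the algorithm of [11], agent $i$ runs

$$\begin{cases}\dot x_i\in-(M_ix_i+q_i)-\gamma\sum_ja_{ij}(x_i-x_j)-\sum_ja_{ij}(\lambda_i-\lambda_j)-\mathcal N_{\mathbb R^n_+}(x_i),\\[2pt] \dot\lambda_i=\sum_ja_{ij}(x_i-x_j).\end{cases} \tag{4}$$

Stack the $x_i$, $\lambda_i$, $q_i$ into $x$, $\lambda$, $\boldsymbol q$, and put $D=\operatorname{diag}\{M_1,\dots,M_N\}$ and $A=D+\gamma K$. Then (4) reads

$$\dot x=-Ax-\boldsymbol q-K\lambda+\eta,\qquad\dot\lambda=Kx,\qquad0\le x\perp\eta\ge0. \tag{5}$$

A *trajectory* is a locally absolutely continuous map $y=(x,\lambda)$ from $[0,\infty)$ to $\Theta=\mathbb R^{nN}_+\times\mathbb R^{nN}$ that satisfies (5), with some $\eta(t)$, for almost all $t$. An *equilibrium* is a constant trajectory. As in [11], the gain $\gamma>0$ is chosen to make $A$ positive definite. That is, for some $\alpha>0$,

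$$v^TAv\ge\alpha\|v\|^2\quad\text{for all }v\in\mathbb R^{nN}. \tag{6}$$

For completeness, we first verify that such gains and trajectories exist. The arguments are classical, due to Finsler and to Skorokhod [15] respectively. The convergence proofs do not use this lemma.

**Lemma 3.1.** Under Assumptions 1–2, condition (6) holds for all sufficiently large $\gamma$. Moreover, every $(x_0,\lambda_0)\in\Theta$ is the initial point of a trajectory.

*Proof.* If $v=J^Tz\neq0$, then $v^TDv=z^TMz>0$. Hence the compact set $S=\{v:\|v\|=1,\ v^TDv\le0\}$ misses $\ker K$, and $v^TKv\ge\delta$ on $S$ for some $\delta>0$. For $\gamma>\|D\|/\delta$, the form $v^TAv$ is positive both on $S$ and on the rest of the unit sphere. This gives (6).

For a continuous pair $(x,\lambda)$ on $[0,T]$, put

$$\xi(t)=x_0-\int_0^t(Ax+\boldsymbol q+K\lambda)\,d\tau,\qquad\ell(t)=\max_{0\le\tau\le t}\xi(\tau)_-.$$

The map $(x,\lambda)\mapsto(\xi+\ell,\ \lambda_0+\int_0^tKx\,d\tau)$ has Lipschitz constant $O(T)$ in the supremum norm. It therefore has a fixed point for some $T>0$ independent of $(x_0,\lambda_0)$. At the fixed point, $\ell$ is Lipschitz and nondecreasing, $\ell(0)=0$, and $x=\xi+\ell\ge0$. Each component of $\ell$ is constant near any time at which that component of $x$ is positive. Thus (5) holds with $\eta=\dot\ell$. Repeating the construction covers $[0,\infty)$. □

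### 3.2. Convergence analysis

We begin with the standard dissipation inequality for primal-dual flows (cf. [1, 3, 6]).

**Lemma 3.2.** Under Assumption 2 and (6), two trajectories $y$, $y'$ obey

$$\frac d{dt}\|y-y'\|^2\le-2\alpha\|x-x'\|^2 \tag{7}$$

at every time at which both satisfy (5). In particular, a trajectory is determined by its initial point.

*Proof.* The terms coupling $x-x'$ with $\lambda-\lambda'$ cancel, since $K=K^T$. Hence half of the derivative equals

$$-(x-x')^TA(x-x')+(x-x')^T(\eta-\eta').$$

The last term is $-x^T\eta'-x'^T\eta\le0$, and (6) gives (7). □

Next we describe the set $E$ of equilibria. Put $x^*=J^Tz^*$, and associate with each state $(x,\lambda)$ the vectors

$$e=x-x^*,\qquad s=Ax^*+\boldsymbol q+K\lambda. \tag{8}$$

Since $JAJ^T=M$ and $JK=0$, we always have $Js=Mz^*+q\ge0$. The following is a form of [11, Theorem 3.3].

**Lemma 3.3.** Under Assumptions 1–2, $E=\{(x,\lambda):e=0,\ s\ge0\}$, and this set is nonempty.

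*Proof.* By (2), $Kx=0$ means that $x=J^Tz$ for some $z$. For such $x$, the vector $\eta=Ax+\boldsymbol q+K\lambda$ that makes $\dot x=0$ satisfies

$$J\eta=Mz+q,\qquad x^T\eta=z^T(Mz+q).$$

So $0\le x\perp\eta\ge0$ holds exactly when $z$ solves (3) and $\eta\ge0$, that is, when $e=0$ and $s\ge0$. By (2), as $\lambda$ varies, $s$ takes every value $v$ with $Jv=Mz^*+q$. One such value is $J^T(Mz^*+q)/N\ge0$. □

We can now prove the main theorem of [11].

**Theorem 3.4.** Under Assumptions 1–2 and (6), every trajectory of (4) converges to an equilibrium $\bar y=(x^*,\bar\lambda)$. In particular, $x_i(t)\to z^*$ for every $i$.

*Proof.* Since $Kx^*=0$, system (5) gives $\dot e=-Ae-s+\eta$ and $\dot s=K^2e$. Put $p=e+s$ and $B=I+K^2-A$. Adding the two equations yields

$$\dot p=-p+Be+\eta\ \ge\ -p+Be. \tag{9}$$

Let $b=\|B\|$. By (1) and (9), for almost all $t$,

$$\frac d{dt}\|p_-\|^2=-2p_-^T\dot p\ \le\ -2\|p_-\|^2+2b\|p_-\|\|e\|\ \le\ -\|p_-\|^2+b^2\|e\|^2. \tag{10}$$

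Integrating (7), with any equilibrium as $y'$, shows that $y$ is bounded and $\int_0^\infty\|e\|^2dt<\infty$. Integrating (10) then gives $\int_0^\infty\|p_-\|^2dt<\infty$. Hence there are times $t_k\to\infty$ along which $\|e\|^2+\|p_-\|^2\to0$ and $y(t_k)$ converges to some $\bar y$.

At $\bar y$ we have $e=0$ and $s=p\ge0$, so $\bar y\in E$. By (7), the distance $\|y(t)-\bar y\|$ is nonincreasing. It tends to zero along $t_k$, and therefore as $t\to\infty$. □

The same two inequalities yield the rate. Let $d(y)$ be the distance from $y$ to the closed set $E$.

**Theorem 3.5.** Under Assumptions 1–2 and (6), there are $C,\rho>0$, depending only on $A$ and $L$, such that every trajectory and its limit satisfy

$$\|y(t)-\bar y\|\le C\,d(y(0))\exp(-\rho t),\qquad t\ge0. \tag{11}$$

*Proof.* We first show that every state satisfies

$$d^2\le\kappa\,(\|e\|^2+\|p_-\|^2),\qquad\kappa=1+8N/\mu^2. \tag{12}$$

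This is an error bound of Hoffman type [8], which here has a direct proof. Fix $k\in\{1,\dots,n\}$, and let $u\in\mathbb R^N$ list the $k$th entries of the blocks of $s$. Since $Js\ge0$, we have $0\le\mathbf 1^Tu\le\mathbf 1^Tu_+$. Choose $\theta\in[0,1]$ with $\theta\mathbf 1^Tu_+=\mathbf 1^Tu$. The vector $\theta u_+-u=u_--(1-\theta)u_+$ has zero sum, so

$$\|\theta u_+-u\|\le\|\theta u_+-u\|_1=2\|u_-\|_1\le2\sqrt N\|u_-\|.$$

Replacing $u$ by $\theta u_+$ for every $k$ turns $s$ into a vector $v\ge0$ with $Jv=Js$ and $\|v-s\|\le2\sqrt N\|s_-\|$. Write $v-s=K\nu$ with $\|\nu\|\le\|v-s\|/\mu$. Then $(x^*,\lambda+\nu)\in E$, so $d^2\le\|e\|^2+4N\mu^{-2}\|s_-\|^2$. Since $\|s_-\|\le\|p_-\|+\|e\|$, we obtain (12).

Along a trajectory, $d^2$ is locally absolutely continuous. Take a time $t>0$ at which it is differentiable and (5) holds, and let $y'\in E$ be nearest to $y(t)$. The nonnegative function $\|y(\cdot)-y'\|^2-d(y(\cdot))^2$ vanishes at $t$, so its derivative there is zero. Thus (7) gives $\frac d{dt}d^2\le-2\alpha\|e\|^2$. Now define

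$$V=c\,d^2+\|p_-\|^2,\qquad c=\frac{1+b^2}{2\alpha},\qquad\rho=\frac1{2(1+c\kappa)}.$$

By (10) and (12), almost everywhere,

$$\dot V\le-\|e\|^2-\|p_-\|^2\le-2\rho V. \tag{13}$$

The affine function $p$ of $y$ has linear part $[\,I\ \ K\,]$ and is nonnegative on $E$. Hence $\|p_-\|^2\le(1+\|K\|^2)d^2$, and (13) gives

$$c\,d(y(t))^2\le(c+1+\|K\|^2)\,d(y(0))^2\exp(-2\rho t).$$

Finally, by (7), after time $t$ the trajectory stays in the closed ball of radius $d(y(t))$ about the equilibrium nearest to $y(t)$. So $\|y(t)-\bar y\|\le2d(y(t))$, and (11) holds with $C=2\sqrt{1+(1+\|K\|^2)/c}$. □

**Remark 3.6.** The proof in [11] fixes an equilibrium in advance, subject only to $J\lambda^*=J\lambda(0)$. Section 4 shows that this condition need not determine the limit, which is why we obtain $\bar y$ from the trajectory. Also, the Lyapunov inequality in [11] asserts only the sign of a derivative. Inequality (13) supplies the decay estimate needed for the exponential convergence stated there.

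### 3.3. Alternative algorithm

A single-valued version of the flow is also given in [11]. For $f\in\mathbb R$ and $h\ge0$, let $\pi(f,h)=0$ if $h=0$ and $f\ge0$, and let $\pi(f,h)=f$ otherwise. With $\pi$ acting componentwise, this version is

$$\dot x=-\pi(F,x),\qquad\dot\lambda=Kx,\qquad F=Ax+\boldsymbol q+K\lambda. \tag{14}$$

Its trajectories are defined as for (5). The equivalence of such forms is well known [2], and here it can be checked directly.

**Theorem 3.7.** Systems (4) and (14) have the same trajectories. Hence, under Assumptions 1–2 and (6), system (14) has exactly one trajectory from each point of $\Theta$, and this trajectory converges to an equilibrium with the bound (11).

*Proof.* A trajectory of (14) satisfies (5) with $\eta=F-\pi(F,x)$. Conversely, let (5) hold at a time $t>0$, and consider a scalar component $x^k$. If $x^k(t)>0$, then $\eta^k=0$ and $\dot x^k=-F^k$. If $x^k(t)=0$, then $t$ minimizes $x^k$, so $\dot x^k=0$ and $F^k=\eta^k\ge0$. In both cases $\dot x^k=-\pi(F^k,x^k)$. The rest follows from Lemmas 3.1–3.2 and Theorems 3.4–3.5. □

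We add three comments on the method.

- Theorem 3.4 needs only the description of $E$ and the inequalities (7) and (10). It involves no maximal monotone operator theory, no invariance of limit sets and no case analysis of active constraints.
- The last step of its proof, from one cluster point to convergence, is the familiar Fejér–Opial argument [12]. The step that we have not found in earlier work is (9)–(10).
- Adding a residual to the squared distance from $E$ is the idea of [4, Theorem 5.1]. The residual $\|p_-\|^2$ has the advantage of being continuously differentiable, so the ordinary chain rule applies.

## 4. NUMERICAL EXAMPLE

We illustrate the proof on a case that can be solved exactly. Take $n=1$ and two agents joined by an edge, with $M_1=M_2=q_1=q_2=1$ and $\gamma=2$. Then $A=I+2L$ satisfies (6), $z^*=0$, and

$$s=col\{1+\lambda_1-\lambda_2,\ 1-\lambda_1+\lambda_2\},\qquad E=\{(x,\lambda):x=0,\ |\lambda_1-\lambda_2|\le1\}.$$

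Thus a whole segment of equilibria corresponds to each value of the conserved sum $\lambda_1+\lambda_2$.

Start from $x(0)=0$ and $\lambda(0)=col\{1,-1\}$, and write $\omega=\exp(-t)$. Substitution in (5) confirms that

$$x=col\{0,\ \omega-\omega^2\},\qquad\lambda_1=-\lambda_2=\tfrac12+\omega-\tfrac12\omega^2,\qquad\eta=col\{2+\omega^2,\ 0\}.$$

The multipliers converge to $col\{\frac12,-\frac12\}$. The constant trajectory at the origin has the same $x(0)$ and the same sum $\lambda_1+\lambda_2$, but a different limit.

At $t=0$ the primal error vanishes although the state is not an equilibrium, so (7) detects no decrease. The missing information is carried by $p_-=col\{0,\omega\}$, which decreases from the start, as (10) requires.

## 5. CONCLUSIONS

The convergence theorem of Liang and Zeng has been proved by elementary means under its original hypotheses: a positive definite matrix, a connected undirected graph and a gain satisfying (6). Adding the primal error to the slack vector gives a linear differential inequality, which takes the place of both the KYP lemma and the invariance principle. With a direct error bound, it also gives global exponential convergence of the whole state for both forms of the algorithm, even when the multipliers are not unique.
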